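\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Classification Rates for Localized SVMs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized support vector machines train one SVM on each cell of a partition of
the input space. For Gaussian kernels and the hinge loss, Blaschzyk and
Steinwart stated learning rates that beat those known for global SVMs. We give
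a short, self-contained proof of these rates. It applies Markov's inequality to
a finite net on each cell and adds up the cells by a harmonic sum. The original
theorem cannot be proved exactly as stated, because it is false in part of its
parameter range and for some irregular supports. Under a geometric assumption
that is automatic for convex supports, we prove it for all parameters for which
it is true, with a power of $\ln n$ in place of $n^{\varepsilon}$. We give a
counterexample for every remaining choice of parameters, and another one showing
that the geometric assumption cannot be dropped.
\end{abstract}

\section{Introduction}

The cost of training a support vector machine (SVM) grows quickly with the
sample size. Localized SVMs reduce this cost by cutting the input space into
cells and solving one small problem per cell. They were analyzed by \citet{MS16}
for least squares regression, by \citet{TBMS17} for classification, and by
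\citet{HS21b} for data dependent partitions.

Rates in classification are usually derived from margin conditions, such as the
noise condition of \citet{MT99} and the geometric conditions of \citet{SS07} and
\citet[Chap.~8]{SC08}. For histograms, \citet{BS18} obtained faster rates by
assuming in addition that strong noise occurs only near the decision boundary.
The main result of \citet[Theorem~2]{BS19} carries this over to localized SVMs.
Its proof divides the input space into three regions and develops an oracle
inequality and a rate for each. All three rest on the general oracle inequality
of \citet[Theorem~7.23]{SC08}, and hence on Talagrand's inequality, peeling, and
entropy bounds for Rademacher averages. We know of no other proof. Our
statements about this result, and all theorem numbers, refer to the arXiv
version; we have not examined the text of the journal version of 2022.

In this paper we replace that machinery by one elementary inequality for a
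single cell. It contains a free weight, which we adapt to the noise level of the
cell, so that no near and far regions are needed. The resulting bound has two
terms. The first is the rate of \citet{BS19}. The second can be larger, even for
parameters admitted there, and we show that the stated rate is then false. Thus
our statement differs from the original one in two respects: it has the
condition \eqref{eq:true} on the parameters and the assumption \textbf{(C)} on
the support. Neither can be removed.

Several ingredients are known, although we prove each of them here. Smoothing
the Bayes classifier by a Gaussian goes back to \citet{SS07}, see also
\citet[Chap.~8.2]{SC08}. Its cellwise form, the choice of kernel widths, and the
counting of cells by volume are taken from \citet{BS19}. Logarithmic covering
bounds for Gaussian kernels go back to \citet{Z02}. We obtain them as
\citet{K11} does, by truncating the expansion of \citet{SHS06}; see also
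\citet{SF21}. Combining a Bernstein-type bound with a finite net is classical,
see \citet[Theorem~7.2]{SC08} and, for SVMs, \citet{LZC17}. Our lower bound uses
Le Cam's two-point method, see \citet[Chap.~2]{T09}. What we add is the cellwise
weighting with its summation, the correct parameter range, and the
counterexamples.

Section~\ref{sec:pre} fixes notation and assumptions. Section~\ref{sec:rates}
states the results and compares them with earlier ones. The proofs are in
Section~\ref{sec:proofs}. Appendix~A gives two explicit examples, and Appendix~B
counts cells.

\section{Preliminaries}\label{sec:pre}

Let $B_r(z)\subset\R^d$ be the closed Euclidean ball with center $z$ and radius
$r$, and let $B:=B_1(0)$. The sample $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn
from $P^n$, where $P$ is a distribution on $B\times\{-1,1\}$ whose marginal
$P_X$ has support $X$. The partition and the kernels are as follows.
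\begin{itemize}
\item[\textbf{(A)}] The measurable cells $A_1,\dots,A_m$ partition $B$, we have
$m\le(16/r)^d$, and $A_j\subset B_r(z_j)$ for points $z_j\in B$ with
$\|z_i-z_j\|\ge r/2$ for $i\ne j$.
\item[\textbf{(H)}] $H_j$ is the reproducing kernel Hilbert space (RKHS) on
$A_j$ of the kernel $k_{\gamma_j}$, where
$k_\gamma(x,x'):=\exp(-\|x-x'\|^2/\gamma^2)$.
\end{itemize}
With the hinge loss $L(y,t):=\max\{0,1-yt\}$ and $\lambda_j>0$, let $f_{D_j}$ be
the unique minimizer of
\begin{equation}\label{eq:svm}
\lambda_j\|f\|_{H_j}^2+\frac1n\sum_{i:\,x_i\in A_j}L(y_i,f(x_i)),
\qquad f\in H_j .
\end{equation}
The clipped localized SVM $\widehat f_D$ equals
$\max\{-1,\min\{f_{D_j},1\}\}$ on $A_j$. Clipping never increases the hinge
loss. Apart from the existence, uniqueness, and measurability of $f_{D_j}$, we
use one fact about kernels \citep[Theorem~4.21]{SC08}: if
$k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space,
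then the RKHS of $k$ consists of the functions $f=\langle b,\Phi(\cdot)\rangle$,
and the norm of $f$ is the smallest norm of such a vector $b$.

Fix a version $\eta(x)=P(y=1|x)$ of the posterior probability on $X$. Put
$w:=|2\eta-1|$ and $f^*:=\sign(2\eta-1)$, where $\sign0:=1$. For $|t|\le1$ the
loss is $1-yt$. Hence, for $|f|\le1$, the difference
$L(y,f(x))-L(y,f^*(x))=y(f^*(x)-f(x))$ has conditional mean
$w(x)|f(x)-f^*(x)|$. So $f^*$ minimizes the hinge risk $\mathcal R_{L,P}$, and
the excess risk of $f$ is
\[
\cE(f):=\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}=\sum_{j=1}^m\cE_j(f),
\qquad \cE_j(f):=\int_{A_j}w\,|f-f^*|\,dP_X .
\]
In particular, $\cE(f)\le2$.

Let $X_1$, $X_{-1}$, and $X_0$ be the subsets of $X$ on which $2\eta-1$ is
positive, negative, and zero. Put $\Delta(x):=\dist(x,X_{\mp1})$ for
$x\in X_{\pm1}$, and $\Delta:=0$ on $X_0$. The distribution has margin-noise
exponent (MNE) $\beta$, noise exponent (NE) $q$, and lower control (LC) $\zeta$
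if, for some positive constants and all $t>0$,
\[
\int_{\{\Delta<t\}}w\,dP_X\le(c_{\rm MNE}t)^\beta,\qquad
P_X(w<t)\le(c_{\rm NE}t)^q,\qquad
\Delta^\zeta\le c_{\rm LC}\,w\quad P_X\text{-a.s.},
\]
respectively. For $q=\infty$ this means that $w$ is almost surely bounded away
from zero. Finally, we need two geometric assumptions, in which $\partial_X$
denotes the boundary relative to $X$.
\begin{itemize}
\item[\textbf{(G)}] $X_0=\partial_XX_1=\partial_XX_{-1}$. This set has positive
$(d-1)$-dimensional Hausdorff measure and is a Lipschitz image of a bounded
subset of $\R^{d-1}$ (a finite set if $d=1$).
\item[\textbf{(C)}] There is a $c_0>0$ with $\dist(x,X_0)\le c_0\Delta(x)$ for
all $x\in X$.
\end{itemize}
Under \textbf{(G)} both classes are nonempty, so $\Delta\le2$. If $X$ is convex,
then \textbf{(G)} implies \textbf{(C)} with $c_0=1$, because every segment from
$X_1$ to $X_{-1}$ meets $\partial_XX_1$.

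Except for \textbf{(C)}, these assumptions are made by \citet{BS19}. They also
require $P_X(\partial X)=0$ and cells with nonempty interior and radius less
than $r$. We do not need this. However, all our counterexamples satisfy
$P_X(\partial X)=0$ and work for every partition as in \textbf{(A)}, for
instance for the Voronoi partition of a maximal $r/2$-separated subset of $B$.

\section{Classification Rates}\label{sec:rates}

\subsection{Learning Rates for Localized SVMs}

We call $A_j$ \emph{mixed} if $P_X(A_j\cap X_1)>0$ and $P_X(A_j\cap X_{-1})>0$,
and \emph{pure} otherwise. On a mixed cell we have $\Delta\le2r$, so the mixed
cells are exactly those indexed by $J_{N_1}$ in \citet{BS19}. We write
$u\lesssim v$ if $u\le cv$ for all large $n$, uniformly in the cell index, and
$u\simeq v$ if $u\lesssim v\lesssim u$. With $1/\infty:=0$, define $\kappa$ and
$\theta$ by
\[
\frac1\kappa:=\beta+\frac{\beta}{q+1}+d,\qquad
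\frac1\theta:=1+\frac1{q+1}\Bigl(1-\frac1{\max\{1,\zeta\}}\Bigr).
\]

\begin{theorem}\label{thm:main}
Let $P$ have MNE $\beta\in(0,\infty)$, NE $q\in[0,\infty]$, and LC
$\zeta\in[0,\infty)$, and assume \textbf{(G)} and \textbf{(C)}. Let
$0<\nu\le\kappa/(1-\kappa)$ and $\sigma\ge1$. For each $n$ assume \textbf{(A)}
with $r=n^{-\nu}$ and \textbf{(H)}, where
\[
\gamma_j\simeq\begin{cases}(r/n)^\kappa&\text{if $A_j$ is mixed,}\\
r&\text{if $A_j$ is pure,}\end{cases}
\qquad\qquad\lambda_j\simeq n^{-\sigma}.
\]
Then there is a constant $c$ such that, for all $n\ge3$ and $\tau\ge1$,
\begin{equation}\label{eq:main}
\cE(\widehat f_D)\le c\,\tau\,(\ln n)^{d+2}
\bigl(n^{-\beta\kappa(1+\nu)}+n^{-\theta(1-\nu d)}\bigr)
\end{equation}
with probability at least $1-e^{-\tau}$. In particular, if
\begin{equation}\label{eq:true}
\beta\kappa(1+\nu)\le\theta(1-\nu d),
\end{equation}
then for every $\varepsilon>0$ there is a $c_\varepsilon$ such that, with the
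same probability,
\begin{equation}\label{eq:rate}
\cE(\widehat f_D)\le c_\varepsilon\,\tau\,n^{-\beta\kappa(1+\nu)+\varepsilon}.
\end{equation}
\end{theorem}

\citet[Theorem~2]{BS19} assert \eqref{eq:rate}, with probability at least
$1-9e^{-\tau}$, for the same estimator and all $\nu>0$ with
\begin{equation}\label{eq:old}
\nu\le\frac{\kappa}{1-\kappa}\qquad\text{and}\qquad
\beta\kappa(1+\nu)\le1-\nu\max\{d,\zeta\}.
\end{equation}
Their case distinction selects the stronger of these two conditions, since
$\nu=\kappa/(1-\kappa)$ satisfies the second one exactly when
$\beta\ge(q+1)(1+\max\{d,\zeta\}-d)$. They also list $\beta=\infty$, but then
$\kappa=0$ and no $\nu>0$ is admissible.

\begin{remark}\label{rem:range}
Theorem~\ref{thm:main} covers the whole range \eqref{eq:old} if $\zeta\le1$, if
$q=\infty$, or if $\beta\ge(q+1)\zeta$. Indeed, in the first two cases
$\theta=1$. For the third, note that \eqref{eq:true} becomes stronger as $\nu$
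grows. At $\nu=\kappa/(1-\kappa)$ it reads $1/\theta\le1+1/(q+1)-1/\beta$, that
is, $\beta\ge(q+1)\max\{1,\zeta\}$.
\end{remark}

The next theorem shows that Theorem~\ref{thm:main} misses no parameters in
\eqref{eq:old} for which the asserted rate is true.

\begin{theorem}\label{thm:lower}
Let $d,\beta,q,\zeta$ and $\nu>0$ satisfy \eqref{eq:old} but not
\eqref{eq:true}. Then there are an $\varepsilon_0>0$ and a distribution $P$ with
$X=B$, MNE $\beta$, NE $q$, and LC $\zeta$, satisfying \textbf{(G)} and
\textbf{(C)}, with the following property. For all large $n$, every partition
satisfying \textbf{(A)} with $r=n^{-\nu}$, and all nonrandom
$\gamma_j,\lambda_j>0$,
\[
P^n\bigl(\cE(\widehat f_D)\ge n^{-\beta\kappa(1+\nu)+\varepsilon_0}\bigr)\ge1/8 .
\]
\end{theorem}

Since $9e^{-5}<1/8$, this contradicts the asserted rate for $\tau=5$ and
$\varepsilon<\varepsilon_0$.

All of the probability in the proof of Theorem~\ref{thm:main} is contained in
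the following inequality.

\begin{lemma}[Oracle inequality on a cell]\label{lem:oracle}
In the setting of Theorem~\ref{thm:main}, fix a cell $A_j$, a function
$f_j\in H_j$ with $|f_j|\le1$, a weight $a\in(0,1]$, and $\tau\ge1$. With
probability at least $1-e^{-\tau}/m$,
\[
\cE_j(\widehat f_D)\lesssim\cE_j(f_j)+\lambda_j\|f_j\|_{H_j}^2
+a\,P_X(A_j\cap\{w<a\})+\frac{\tau\,(r/\gamma_j)^d(\ln n)^{d+1}}{na},
\]
where the implied constant does not depend on $f_j$, $a$, or $\tau$.
\end{lemma}

The last term decreases in $a$, while the third vanishes as long as $a$ does not
exceed the essential infimum of $w$ on $A_j$. We may therefore raise $a$ to this
infimum at no cost. By lower control, the infimum is small only on cells near
the decision boundary, and there are few of those.

\subsection{Comparison of Rates}

\noindent\textbf{Global SVMs.}
Under MNE and NE alone, the rate $n^{-\beta\kappa+\varepsilon}$ is known for
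global SVMs \citep[(8.18)]{SC08} and for localized ones \citep{TBMS17}.
\citet{HS21a,HS21b} obtain bounds of this type with logarithmic factors from the
general oracle inequality. Condition \eqref{eq:true} is equivalent to
$\nu\le(\theta-\beta\kappa)/(\beta\kappa+\theta d)$, and $\theta>\beta\kappa$
always holds. So some $\nu>0$ is always admissible, and under \textbf{(C)} the
main conclusion of \citet{BS19} stands: localization improves on the exponent
$\beta\kappa$.\hfill$\blacktriangleleft$

\medskip
\noindent\textbf{The original range of parameters.}
The constant $C$ in \citet[Theorem~7]{BS19} depends on the constant $V$ of the
variance bound. The proof of their Theorem~19, which concerns the cells with
$\Delta\ge s$, uses $V=2c_{\rm LC}s^{-\zeta}$ with $s\to0$ but treats $C$ as
fixed. This leads to the maximum of $r^{-d}$ and $s^{-\zeta}$, where the
corresponding bound for histograms in \citet{BS18} has their product.
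In Example~\ref{ex:convex} the asserted rate is $n^{-0.36+\varepsilon}$, whereas
the true rate is $n^{-0.27}$ up to logarithms.\hfill$\blacktriangleleft$

\medskip
\noindent\textbf{The original geometric assumption.}
We use \textbf{(C)} only to count the cells on which $\Delta$ is small. The
original proof needs such a count as well \citep[Lemma~24]{BS19}. It obtains it
from \citet[Lemma~2.1]{BS18}, which is stated for the convex set $X=[-1,1]^d$.
Example~\ref{ex:strips} shows that for a general support \eqref{eq:rate} can
fail even if \textbf{(G)}, \eqref{eq:true}, and \eqref{eq:old} all
hold.\hfill$\blacktriangleleft$

\section{Proofs}\label{sec:proofs}

In the setting of Theorem~\ref{thm:main} we abbreviate
\[
\gamma:=(r/n)^\kappa=n^{-\kappa(1+\nu)},\qquad \ell:=\ln n,\qquad
v_j:=(r/\gamma_j)^d .
\]
The condition $\nu\le\kappa/(1-\kappa)$ means $\gamma\le r$. Thus $v_j\gtrsim1$
for all $j$. Moreover, $\ln m\lesssim\ell$ by \textbf{(A)}. Implied constants
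may depend on $P$, on $d,\beta,q,\zeta,\nu,\sigma$, and on the constants in the
choice of $\gamma_j$ and $\lambda_j$.

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho:=\max\{\gamma^\beta,(nr^d)^{-\theta}\}$. We have to show that
$\cE(\widehat f_D)\lesssim\tau\ell^{d+2}\rho$. Since $\cE(\widehat f_D)\le2$, we
may assume that $n$ is large and $\rho\le1$. Since $\Delta\le2$, LC with
$\zeta<1$ implies LC with exponent $1$, so we may assume $\zeta\ge1$. Cells with
$P_X(A_j)=0$ contribute nothing and are left out of all sums.

Fix $a\in(0,1]$, and let $a_j$ be the larger of $a$ and the $P_X$-essential
infimum of $w$ on $A_j$. Either $a_j=a$ or $P_X(A_j\cap\{w<a_j\})=0$, and hence
\[
\sum_ja_jP_X(A_j\cap\{w<a_j\})\le aP_X(w<a).
\]
Apply Lemma~\ref{lem:oracle} on each cell with the weight $a_j$ and the function
$f_j$ of Lemma~\ref{lem:approx} below. As $\sigma\ge1$, we have
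$\lambda_j\|f_j\|_{H_j}^2\lesssim v_j\ell^d/n$. So, with probability at least
$1-e^{-\tau}$,
\begin{equation}\label{eq:sum}
\cE(\widehat f_D)\lesssim\gamma^\beta+aP_X(w<a)
+\frac{\tau\ell^{d+1}}{n}\sum_j\frac{v_j}{a_j}.
\end{equation}

By Lemma~\ref{lem:count} with $t=2r$ there are $\lesssim r^{1-d}$ mixed cells.
They contribute $\lesssim r\gamma^{-d}/a$ to the last sum. On pure cells
$v_j\simeq1$, so it remains to bound $\sum_j1/a_j$. Number the cells so that
$a_1\le a_2\le\cdots$. Each of the first $k$ cells contains a point with
$w<2a_k$ and $\Delta^\zeta\le c_{\rm LC}w$. Lemma~\ref{lem:count} therefore
gives $k\lesssim(a_k^{1/\zeta}+r)r^{-d}$. Dividing by $ka_k$ and using
$a_k\ge a$ and $\zeta\ge1$, we obtain
\[
\frac1{a_k}\lesssim\frac1k\Bigl(\frac{a^{1/\zeta-1}}{r^d}+\frac{r^{1-d}}{a}\Bigr).
\]
Now $\sum_{k\le m}1/k\lesssim\ell$, $r^{1-d}\le r\gamma^{-d}$, and
$r\gamma^{-d}/n=\gamma^{1/\kappa-d}=\gamma^{\beta+\beta/(q+1)}$. Thus
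\eqref{eq:sum} becomes
\[
\cE(\widehat f_D)\lesssim\gamma^\beta+aP_X(w<a)
+\tau\ell^{d+2}\Bigl(\frac{\gamma^{\beta+\beta/(q+1)}}{a}
+\frac{a^{1/\zeta-1}}{nr^d}\Bigr).
\]
For $q<\infty$ take $a:=\rho^{1/(q+1)}$. Then
\[
aP_X(w<a)\lesssim\rho,\qquad \gamma^{\beta+\beta/(q+1)}\le\rho a,\qquad
(nr^d)^{-1}\le\rho^{1/\theta}=\rho\,a^{1-1/\zeta}.
\]
For $q=\infty$ we have $\theta=1$ and take a constant $a$ with $P_X(w<a)=0$. In
both cases the bound is $\lesssim\tau\ell^{d+2}\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:old} we have $\nu d<1$, and by Remark~\ref{rem:range} we have
$\zeta>1$, $q<\infty$, and $\beta<(q+1)\zeta$. For $\alpha\ge q\zeta$ put
$p:=(1-\nu d)/(\alpha+2\zeta-1)>0$. We claim that for $\alpha=q\zeta$,
\begin{equation}\label{eq:p}
p(\alpha+\zeta)<\beta\kappa(1+\nu)\qquad\text{and}\qquad p<\nu .
\end{equation}
The first inequality is the negation of \eqref{eq:true}, because
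$p(q+1)\zeta=\theta(1-\nu d)$. Multiplying it by $(q+2)/(q+1)$ and using
$\kappa(1+\nu)\ge\nu$ gives the second:
\[
1-\nu d+p=p(q+2)\zeta<(1-d\kappa)(1+\nu)\le1-\nu d+\nu .
\]
By continuity we can fix an $\alpha>q\zeta$ for which \eqref{eq:p} still holds.

Let $\xi$ denote the first coordinate of $x$. Let $P_X$ have a density
proportional to $|\xi|^{\alpha-1}$ on $B$, and let
$2\eta-1:=\sign(\xi)|\xi|^\zeta$. Then $X_0=B\cap\{\xi=0\}$ and $\Delta=|\xi|$,
so \textbf{(G)}, \textbf{(C)}, and LC $\zeta$ hold. Since $P_X(|\xi|<t)$ is at
most a constant times $t^\alpha$, the distribution has NE $\alpha/\zeta$ and MNE
$\alpha+\zeta$. Hence it also has the smaller exponents $q$ and $\beta$.

Let $t:=c_1n^{-p}$ and $S:=B\cap\{t\le\xi\le2t\}$. As $r=o(t)$, for large $n$
every cell that meets $S$ lies in $\{t/2\le\xi\le3t\}$. For such a cell,
\[
n\int_{A_j}w^2\,dP_X\lesssim nr^dt^{\alpha+2\zeta-1}=c_1^{\alpha+2\zeta-1},
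\]
with an implied constant independent of $c_1$. For small $c_1>0$,
Lemma~\ref{lem:blind} therefore applies. Since
$\int_Sw\,dP_X\gtrsim t^{\alpha+\zeta}$, the first inequality in \eqref{eq:p}
gives the assertion.
\end{proof}

\subsection{Oracle Inequalities and Lower Bounds on Single Cells}

\subsubsection{Bounds on Approximation Error}

\begin{lemma}\label{lem:approx}
In the setting of Theorem~\ref{thm:main} there are $f_j\in H_j$ with
$|f_j|\le1$,
\[
\|f_j\|_{H_j}^2\lesssim v_j\ell^d,\qquad\text{and}\qquad
\sum_j\cE_j(f_j)\lesssim\gamma^\beta+1/n .
\]
\end{lemma}

\begin{proof}
If $A_j$ is pure, let $s_j$ be a constant $\pm1$ that agrees with $f^*$ almost
everywhere on $A_j\cap\{w>0\}$. If $A_j$ is mixed, let
$s_j(u):=\sign(\dist(u,X_{-1})-\dist(u,X_1))$ for $u\in\R^d$. In this case the
triangle inequality gives $s_j(u)=f^*(x)$ whenever $\|u-x\|<\Delta(x)/2$.

Let $U_j:=B_{r+\gamma_j\ell}(z_j)$, let $Z$ have the density
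$\pi^{-d/2}e^{-\|z\|^2}$ on $\R^d$, and put
\[
f_j(x):=\E\bigl[(s_j\one_{U_j})(x+\gamma_jZ)\bigr]
=(\pi\gamma_j^2)^{-d/2}\int_{U_j}s_j(u)\,k_{\gamma_j}(u,x)\,du .
\]
Clearly $|f_j|\le1$. With the feature map $\Phi(u):=k_{\gamma_j}(u,\cdot)$ into
the RKHS on $\R^d$, we have $f_j=\langle b,\Phi(\cdot)\rangle$ for
$b:=(\pi\gamma_j^2)^{-d/2}\int_{U_j}s_j(u)\Phi(u)\,du$. Hence $f_j\in H_j$ and
\[
\|f_j\|_{H_j}^2\le\|b\|^2
\le(\pi\gamma_j^2)^{-d}\int_{U_j}\int_{\R^d}k_{\gamma_j}(u,u')\,du'\,du
=(\pi\gamma_j^2)^{-d/2}\vol(U_j)\lesssim v_j\ell^d .
\]

Choose $c_2$ such that $2\gamma_j<c_2\gamma$ on all mixed cells. For almost all
$x\in A_j\cap\{w>0\}$, the random variable $(s_j\one_{U_j})(x+\gamma_jZ)$ equals
$f^*(x)$ unless $\|Z\|>\ell$ or $\Delta(x)<c_2\gamma\|Z\|$. By Fubini's theorem,
Markov's inequality, and the MNE condition,
\[
\sum_j\cE_j(f_j)\le2\Pr(\|Z\|>\ell)
+2\,\E\int_{\{\Delta<c_2\gamma\|Z\|\}}w\,dP_X
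\le\frac{2\,\E e^{\|Z\|}}{n}+2(c_{\rm MNE}c_2\gamma)^\beta\,\E\|Z\|^\beta .
\qedhere
\]
\end{proof}

\subsubsection{Oracle Inequality on a Cell}

\begin{lemma}[Finite net]\label{lem:net}
Assume \textbf{(A)} and \textbf{(H)}, and let $R\ge3$. There is a set $\cF$ of
measurable functions on $A_j$ with
$\ln|\cF|\le c_d(1+r/\gamma_j)^d(\ln R)^{d+1}$ such that every $f\in H_j$ with
$\|f\|_{H_j}\le R$ is uniformly within $1/R$ of an element of $\cF$. Here $c_d$
depends only on $d$.
\end{lemma}

\begin{proof}
A cubical grid cuts $A_j$ into $O((1+r/\gamma_j)^d)$ pieces, each contained in a
ball $B_{\gamma_j}(z)$. We may choose the approximation on each piece
separately, so it suffices to find a net of logarithmic size $O((\ln R)^{d+1})$
for one piece. For $\alpha\in\mathbb N_0^d$ put
\[
e_\alpha(x):=(2^{|\alpha|}/\alpha!)^{1/2}\,u^\alpha e^{-\|u\|^2},
\qquad u:=(x-z)/\gamma_j .
\]
The power series of $e^{2\langle u,u'\rangle}$ shows that
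$k_{\gamma_j}(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$. Thus
$|e_\alpha|\le1$, and $f=\sum_\alpha b_\alpha e_\alpha$ with
$\sum_\alpha b_\alpha^2\le R^2$. On the piece we have $\|u\|\le1$, and so
\[
\sum_{|\alpha|\ge N}e_\alpha(x)^2
=e^{-2\|u\|^2}\sum_{k\ge N}\frac{(2\|u\|^2)^k}{k!}
\le2^{-N}\sum_{k\ge0}\frac{4^k}{k!}\le\frac1{4R^4}
\]
for $N:=\lceil\log_2(4e^4R^4)\rceil$. By the Cauchy--Schwarz inequality,
dropping the terms with $|\alpha|\ge N$ changes $f$ by at most $1/(2R)$. At most
$N^d$ coefficients remain. Rounding them towards zero to multiples of
$1/(2RN^d)$ costs at most another $1/(2R)$. This leaves at most
$(4R^2N^d+1)^{N^d}$ possible functions, and $N=O(\ln R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For a fixed measurable $g:A_j\to[-1,1]$ put
\[
h(x,y):=\one_{A_j}(x)\,y\,(f^*(x)-g(x)),\qquad
\cE_{j,D}(g):=\frac1n\sum_{i=1}^nh(x_i,y_i).
\]
Then $\E h=\cE_j(g)$ and $|h|\le2$. From $h^2\le2|h|$ and
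$a|h|\le w|h|+2a\one_{A_j\cap\{w<a\}}$ we get
\[
a\,\E h^2\le2\cE_j(g)+4aP_X(A_j\cap\{w<a\}).
\]
Let $t=\pm a/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have
$\E e^{th}\le\exp(t\,\E h+t^2\,\E h^2)$. Markov's inequality for
$\exp(tn\,\cE_{j,D}(g))$ now shows that, for $s>0$ and with probability at least
$1-2e^{-s}$,
\begin{equation}\label{eq:conc}
|\cE_{j,D}(g)-\cE_j(g)|\le\frac a4\,\E h^2+\frac{4s}{na}
\le\frac12\cE_j(g)+\delta,
\qquad\delta:=aP_X(A_j\cap\{w<a\})+\frac{4s}{na}.
\end{equation}

Comparing with $f=0$ in \eqref{eq:svm} gives
$\|f_{D_j}\|_{H_j}\le R:=\max\{n,\lambda_j^{-1/2}\}$, and $\ln R\lesssim\ell$.
Let $\mathcal G$ consist of $f_j$ and the clipped elements of the net from
Lemma~\ref{lem:net}. Take
\[
s:=\tau+\ln(2m|\mathcal G|)\lesssim\tau v_j\ell^{d+1}.
\]
With probability at least $1-e^{-\tau}/m$, inequality \eqref{eq:conc} holds for
all $g\in\mathcal G$. Clipping is $1$-Lipschitz, so some $g\in\mathcal G$ is
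uniformly within $1/n$ of $\widehat f_D$ on $A_j$. Moreover, \eqref{eq:svm} and
clipping give
$\cE_{j,D}(\widehat f_D)\le\cE_{j,D}(f_j)+\lambda_j\|f_j\|_{H_j}^2$. Using
\eqref{eq:conc} first for $g$ and then for $f_j$, we conclude that
\begin{align*}
\cE_j(\widehat f_D)\le\cE_j(g)+\frac1n
&\le2\cE_{j,D}(g)+2\delta+\frac1n
\le2\cE_{j,D}(\widehat f_D)+2\delta+\frac3n\\
&\le3\cE_j(f_j)+2\lambda_j\|f_j\|_{H_j}^2+4\delta+\frac3n .\qedhere
\end{align*}
\end{proof}

\subsubsection{Lower Bound on Noisy Cells}

The next lemma is needed only for the counterexamples.

\begin{lemma}\label{lem:blind}
Let the partition and $\gamma_j,\lambda_j>0$ be nonrandom. Let $S\subset X$ be
measurable, and suppose that $n\int_{A_j}w^2\,dP_X\le1/5$ for every cell that
meets $S$. Then $\cE(\widehat f_D)\ge\frac14\int_Sw\,dP_X$ with probability at
least $1/8$.
\end{lemma}

\begin{proof}
Fix $x_0\in S$ and its cell $A_j$. Let $Q$ arise from $P$ by replacing the labels
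on $A_j$ by fair coin flips; the parameters of the SVM stay fixed. Reversing all
labels in $A_j$ preserves $Q^n$ and, by uniqueness in \eqref{eq:svm}, turns
$f_{D_j}$ into $-f_{D_j}$. Hence $\E_{Q^n}\widehat f_D(x_0)=0$. Since
$dP/dQ=1+y(2\eta(x)-1)\one_{A_j}(x)$, the ratio $\Lambda:=dP^n/dQ^n$ satisfies
\[
\E_{Q^n}(\Lambda-1)^2=\Bigl(1+\int_{A_j}w^2\,dP_X\Bigr)^n-1\le e^{1/5}-1<\frac14 .
\]
The Cauchy--Schwarz inequality yields
$|\E_{P^n}\widehat f_D(x_0)|=|\E_{Q^n}(\Lambda-1)\widehat f_D(x_0)|\le1/2$.

Let $W:=\int_Sw\,dP_X$, which we may assume to be positive, and let
$T:=\int_Sw\,(1-f^*\widehat f_D)\,dP_X$. Then $T\le\cE(\widehat f_D)$ and
$0\le T\le2W$. By Fubini's theorem,
$W/2\le\E_{P^n}T\le W/4+2W\,P^n(T\ge W/4)$, which proves the claim.
\end{proof}

\appendix
\section*{Appendix A.}

In both examples below we take $d=2$, $\beta=1$, $q=1/2$, and $\nu=8/25$. Then
$\kappa=3/11$ and $\beta\kappa(1+\nu)=1-2\nu=0.36$, so \eqref{eq:old} holds for
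all $\zeta\le2$. As before, $\xi$ is the first coordinate of $x$.

\begin{example}[Convex support]\label{ex:convex}
Let $P_X$ be uniform on the disc $B$, and let $2\eta-1$ equal $\xi^2$ for
$\xi\ge0$ and $-1$ for $\xi<0$. Then $\Delta=|\xi|$, and \textbf{(G)} and
\textbf{(C)} hold. The distribution has MNE $1$, NE $1/2$, and LC $2$, and none
of these exponents can be improved.

Let $t:=c_1n^{-0.09}$ and $S:=X\cap\{t\le\xi\le2t\}$. Since
$r=n^{-0.32}=o(t)$, every cell that meets $S$ satisfies
$n\int_{A_j}w^2\,dP_X\lesssim nr^2t^4=c_1^4$. For small $c_1$,
Lemma~\ref{lem:blind} gives $\cE(\widehat f_D)\gtrsim t^3\simeq n^{-0.27}$ with
probability at least $1/8$. Here $\theta=3/4$, so this matches \eqref{eq:main}
up to logarithms.
\end{example}

\begin{example}[Support violating \textbf{(C)}]\label{ex:strips}
Let $X$ consist of the half disc $B\cap\{\xi\le0\}$ and the strips
$B\cap\{\frac1{2k+1}\le\xi\le\frac1{2k}\}$, $k\ge1$, and let $P_X$ be uniform on
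$X$. Let $2\eta-1$ equal $-1$ for $\xi<0$, $0$ for $\xi=0$, and $(-1)^k\xi^2$ on
the $k$-th strip. Both classes are open in $X$ and have the relative boundary
$X_0=B\cap\{\xi=0\}$, so \textbf{(G)} holds. On the half disc $\Delta=|\xi|$,
and on the $k$-th strip both $\Delta$ and $w$ are of order $k^{-2}$. Hence $P$
has MNE $1$, NE $1/2$, and LC $1$. Thus $\theta=1$, and \eqref{eq:true} holds.

The strips fill at least a fixed fraction of $B\cap\{t\le\xi\le2t\}$ for small
$t$. The argument of Example~\ref{ex:convex} therefore applies unchanged and
gives $\cE(\widehat f_D)\gtrsim n^{-0.27}$ with probability at least $1/8$. So
\eqref{eq:rate} fails.
\end{example}

\section*{Appendix B.}

\begin{lemma}[Number of cells]\label{lem:count}
Assume \textbf{(A)}, \textbf{(G)}, and \textbf{(C)}. For every $t>0$, at most
$c\,(t+r)r^{-d}$ cells contain a point $x\in X$ with $\Delta(x)\le t$. Here $c$
depends only on $d$, $X_0$, and $c_0$.
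\end{lemma}

\begin{proof}
Put $\delta:=t+r$. If $\delta\ge1$, use $m\le(16/r)^d$. Otherwise, a grid on the
domain of the Lipschitz map in \textbf{(G)} shows that $O(\delta^{1-d})$ closed
balls of radius $\delta$ cover $X_0$. By \textbf{(C)}, the point $z_j$ of each
cell in question lies within $r+c_0t+\delta\le(c_0+2)\delta$ of the center of
one of these balls. The open balls of radius $r/4$ about the $z_j$ are disjoint.
Comparing volumes, each center accounts for $O((\delta/r)^d)$ cells, which gives
$O(\delta r^{-d})$ cells in total.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blaschzyk and Steinwart(2018)]{BS18}
I.~Blaschzyk and I.~Steinwart.
Improved classification rates under refined margin conditions.
\emph{Electron. J. Stat.}, 12:793--823, 2018. arXiv:1610.09109.

\bibitem[Blaschzyk and Steinwart(2019)]{BS19}
I.~Blaschzyk and I.~Steinwart.
Improved classification rates for localized SVMs. arXiv:1905.01502, 2019.
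Journal version: \emph{J. Mach. Learn. Res.}, 23(165):1--59, 2022.

\bibitem[Hamm and Steinwart(2021a)]{HS21a}
T.~Hamm and I.~Steinwart.
Adaptive learning rates for support vector machines working on data with low
intrinsic dimension. \emph{Ann. Statist.}, 49, 2021a. arXiv:2003.06202.

\bibitem[Hamm and Steinwart(2021b)]{HS21b}
T.~Hamm and I.~Steinwart.
Intrinsic dimension adaptive partitioning for kernel methods.
arXiv:2107.07750, 2021b.

\bibitem[K\"uhn(2011)]{K11}
T.~K\"uhn.
Covering numbers of Gaussian reproducing kernel Hilbert spaces.
\emph{J. Complexity}, 27:489--499, 2011.

\bibitem[Lin et~al.(2017)]{LZC17}
S.-B.~Lin, J.~Zeng, and X.~Chang.
Learning rates for classification with Gaussian kernels.
\emph{Neural Comput.}, 29, 2017. arXiv:1702.08701.

\bibitem[Mammen and Tsybakov(1999)]{MT99}
E.~Mammen and A.~B.~Tsybakov.
Smooth discrimination analysis. \emph{Ann. Statist.}, 27:1808--1829, 1999.

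\bibitem[Meister and Steinwart(2016)]{MS16}
M.~Meister and I.~Steinwart.
Optimal learning rates for localized SVMs.
\emph{J. Mach. Learn. Res.}, 17(194):1--44, 2016.

\bibitem[Steinwart and Christmann(2008)]{SC08}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Steinwart and Fischer(2021)]{SF21}
I.~Steinwart and S.~Fischer.
A closer look at covering number bounds for Gaussian kernels.
\emph{J. Complexity}, 62, 2021. arXiv:1912.11741.

\bibitem[Steinwart et~al.(2006)]{SHS06}
I.~Steinwart, D.~Hush, and C.~Scovel.
An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF
kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.

\bibitem[Steinwart and Scovel(2007)]{SS07}
I.~Steinwart and C.~Scovel.
Fast rates for support vector machines using Gaussian kernels.
\emph{Ann. Statist.}, 35:575--607, 2007.

\bibitem[Thomann et~al.(2017)]{TBMS17}
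P.~Thomann, I.~Blaschzyk, M.~Meister, and I.~Steinwart.
Spatial decompositions for large scale SVMs.
In \emph{Proc. AISTATS}, 2017. arXiv:1612.00374.

\bibitem[Tsybakov(2009)]{T09}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zhou(2002)]{Z02}
D.-X.~Zhou.
The covering number in learning theory. \emph{J. Complexity}, 18:739--767, 2002.

\end{thebibliography}
\end{document}
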